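# How Many Lasso Problems Is One SQRT-Lasso Worth? The Square Root of a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square-root Lasso (SQRT-Lasso) is often solved through a sequence of $\ell_1$-regularized quadratic problems, as in alternating minimization and the proximal Newton algorithm. We determine how many such problems are needed when nothing is assumed about the design, the response or the regularization parameter. For accuracy $\varepsilon$, the answer is
$$\sqrt{2\log_2(1/\varepsilon)}+\mathcal O(\log\log(1/\varepsilon)).$$
Our algorithm solves Lasso problems whose designs differ from the original one by a rank-one term. The matching lower bound holds for every deterministic black-box reduction, with arbitrary convex quadratic losses. Reductions that leave the design unchanged need $\Theta(\log(1/\varepsilon))$ problems. Nonsmoothness of the loss is not the obstacle: one Lasso problem suffices when the optimal residual is zero, whereas our hard instances have optimal residuals bounded away from zero. We also extend the square-root rate to calibrated multivariate regression.

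## 1 Introduction

A standard way to minimize a loss plus a regularizer, $\mathcal L(\theta)+\mathcal R(\theta)$, is to replace $\mathcal L$ by a sequence of quadratic functions and pass each resulting problem to a penalized least squares solver. The length of this sequence measures the price of using a nonquadratic loss.

**SQRT-Lasso and Lasso.** We study this price for the SQRT-Lasso of Belloni et al. (2011),
$$\min_{\theta\in\mathbb R^d}\ \frac1{\sqrt n}\|y-X\theta\|_2+\lambda\|\theta\|_1,\tag{1}$$
where $X\in\mathbb R^{n\times d}$, $y\ne0$ and $\lambda>0$. Unlike Lasso, it can be tuned without knowing the noise level. We call $\hat\theta$ an *$\varepsilon$-solution* if its objective gap is at most $\varepsilon$ times the objective value at zero. Throughout, $0<\varepsilon\le1/4$ and $L=\log_2(1/\varepsilon)$.

**Existing Reductions to Lasso.** Sun and Zhang (2012) alternate between a Lasso fit and an update of the noise level. Bisection on the Lasso penalty gives an $\varepsilon$-solution after $\mathcal O(L)$ fits. For the related problem with a constraint on the residual, Li, Sun and Toh (2018) use bisection, and Aravkin et al. (2019) prove global linear rates for secant and Newton root finding. Li, Sun and Yuan (2023) prove local superlinear convergence of a secant method on the penalty.

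The closest work is Li et al. (2019), who argue that (1) need not be harder than Lasso. Each step of their proximal Newton (Prox-Newton) algorithm is one $\ell_1$-regularized quadratic problem. Their bound is $\mathcal O(\log L)$ steps, for a sub-Gaussian design, a sparse true parameter, and a sparse initialization near that parameter.

Other algorithms solve (1) without Lasso subproblems, by thresholding (Boccacci et al., 2025) or reweighted least squares (Mayrink Verdun et al., 2024). They lie outside the comparison in Table 1.

*Table 1: Number of $\ell_1$-regularized quadratic problems needed for an $\varepsilon$-solution.*

| Method | Change of design | Number of problems | Assumptions |
|---|---|---|---|
| Bisection on the penalty | none | $\mathcal O(L)$ | none |
| Prox-Newton (Li et al., 2019) | rank one | $\mathcal O(\log L)$ | statistical model, local start |
| This paper, algorithm | rank one | $\sqrt{2L}+\mathcal O(\log L)$ | none |
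| This paper, lower bound | any left multiplication | $\sqrt{2L}-\mathcal O(\log L)$ | worst case |
| This paper, lower bound | none | $\Omega(L)$ | worst case |

**Our Motivations.** There is an exponential gap between the assumption-free count $\mathcal O(L)$ and the local count $\mathcal O(\log L)$. The $\ell_2$ loss has no curvature along the residual, so its geometry does not guarantee quadratic convergence. It is curved in every other direction of the residual space, so bisection may be wasteful. We ask what the true count is. To our knowledge, this question has not been studied.

**Our Contributions.**

1. We give an algorithm that solves every instance of (1) with $\sqrt{2L}+\mathcal O(\log L)$ Lasso problems (Theorem 3.2).
2. We show that this is optimal, including the constant $\sqrt2$, and that changing the design is necessary for any count of order $o(L)$ (Theorem 3.3).
3. For calibrated multivariate regression with $m$ tasks, we obtain $\mathcal O(\sqrt{mL}+m\log(2/\nu))$ group Lasso problems, where $\nu$ is a lower bound on the normalized optimal residuals (Theorem 4.1).

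**Hardness of Analysis.** Two unknowns govern the problem: the size of the optimal residual and the optimal value. Once $t$ bits of the first are known, one Lasso problem can supply one more bit of the first and about $t$ more bits of the second. After $T$ problems, this gives about $T^2/2$ bits.

The algorithm builds on ideas from fractional programming. These are the rescaling of Charnes and Cooper (1962), the iteration of Dinkelbach (1967), and the tradeoff between value and slope in its analysis (Radzik, 1992; Dadush et al., 2020).

The main difficulty is the lower bound, because a general quadratic loss can produce points off the Lasso path. We use a resisting oracle in the sense of Nemirovski and Yudin (1983). It must be realized by an actual design, and it must give away almost exactly one bit of the residual size per problem. The geometric obstruction is that the dual solutions of certain quadratic problems are coplanar, while the corresponding dual solutions of SQRT-Lasso lie on a curved patch of a sphere.

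**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $C$ for absolute constants. All constants in $\mathcal O(\cdot)$ are absolute. Replacing $(y,X,\theta)$ by $(y/\|y\|,\ X/(\lambda\sqrt n),\ \lambda\sqrt n\,\theta/\|y\|)$ reduces (1) to
$$\min_\theta\ \mathcal F(\theta)=\|y-X\theta\|+\|\theta\|_1,\qquad\|y\|=1.$$
We use this form from now on and denote the minimum by $\mathcal F^*\in[0,1]$. With $P=\{p:\|X^\top p\|_\infty\le1\}$, we have the weak duality inequality
$$\mathcal F(\theta)\ge p^\top(y-X\theta)+p^\top X\theta=y^\top p\qquad\text{for }p\in P,\ \|p\|\le1.\tag{2}$$

## 2 Algorithm

### 2.1 Lasso Calls

**Definition 2.1.** A *call* is a pair $(H,\ell)$, with $H\succeq0$ and $\ell\in\mathbb R^n$. It specifies the problem
$$\min_\theta\ \tfrac12(X\theta)^\top H(X\theta)-\ell^\top X\theta+\|\theta\|_1.\tag{3}$$
The answer is an exact minimizer together with the columns of $X$ in its support, or a report that (3) is unbounded below.

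A *reduction* is a deterministic algorithm that knows $y$ and $d$, learns about $X$ only from adaptively chosen calls, and outputs a vector $\hat\theta\in\mathbb R^d$. Its other computations are unrestricted. It is *fixed-design* if every $H$ is a multiple of $I$.

A vector $\theta$ solves (3) exactly when its *dual point* $p=\ell-HX\theta$ satisfies
$$X^\top p\in\partial\|\theta\|_1.\tag{4}$$

Every Lasso problem $\min_\theta\frac12\|v-AX\theta\|^2+\mu\|\theta\|_1$ with $\mu>0$ is a call. So is the Prox-Newton subproblem at a residual $r\ne0$: take $u=r/\|r\|$, $H=(I-uu^\top)/\|r\|$ and $\ell=u+Hy$. Line searches between known points require no further calls.

### 2.2 The Tilted Lasso Algorithm

For $\alpha>0$, let $\theta_\alpha$ be any minimizer of $\frac\alpha2\|y-X\theta\|^2+\|\theta\|_1$, and define
$$p_\alpha=\alpha(y-X\theta_\alpha),\qquad c_\alpha=y^\top p_\alpha,\qquad b_\alpha=\frac{\|p_\alpha\|^2-1}2,\qquad U_\alpha=c_\alpha-\frac{b_\alpha}\alpha .$$
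The number $U_\alpha$ is the scaled Lasso objective of Sun and Zhang (2012) at noise level $1/\alpha$.

For $M,\beta>0$, we define the *tilted Lasso* as
$$\min_\vartheta\ \tfrac12\|H_M^{1/2}(\beta y-X\vartheta)\|^2+\|\vartheta\|_1,\qquad H_M=(I+Myy^\top)^{-1}.\tag{5}$$
Its design is $X$ with the component of each column along $y$ shrunk.

**Lemma 2.2.** *Let $\vartheta$ solve (5). Set $p=H_M(\beta y-X\vartheta)$ and $\alpha=\beta-My^\top p$. Then $\alpha>0$, the vector $\vartheta/\alpha$ is a valid choice of $\theta_\alpha$, and*
$$\alpha+Mc_\alpha=\beta.$$

Appendix A contains the proof. An ordinary Lasso fit selects a point of the path by prescribing $\alpha$. A tilted fit prescribes a combination of $\alpha$ and $c_\alpha$, which lets us use what we know about the optimal value.

**Algorithm 1 (tilted Lasso).** Let $K$ be the least positive integer with $(\mathrm eK)^K\,2^{-K(K-1)/2}\le\varepsilon$.

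1. Compute $\theta_\alpha$ for $\alpha=1/\varepsilon$. If $b_\alpha\le0$, return it.
2. Set $[\alpha_-,\alpha_+]\leftarrow[1,1/\varepsilon]$. While $\alpha_+>2\alpha_-$, compute $\theta_\alpha$ for $\alpha=\sqrt{\alpha_-\alpha_+}$. Set $\alpha_+\leftarrow\alpha$ if $b_\alpha>0$, and $\alpha_-\leftarrow\alpha$ otherwise.
3. Set $U\leftarrow1$ and $G\leftarrow1$. Repeat $K$ times:
   - Set $w\leftarrow\alpha_+-\alpha_-$, $\ \alpha_0\leftarrow(\alpha_-+\alpha_+)/2$ and $M\leftarrow w/(2KG)$.
   - Solve (5) with $\beta=\alpha_0+MU$, and obtain $\alpha$ and $\theta_\alpha$ from Lemma 2.2.
   - Set $U\leftarrow U_\alpha$ and $G\leftarrow KwG/\alpha_-$.
   - If $b_\alpha>0$, set $\alpha_+\leftarrow\alpha_0+w/(2K)$. Otherwise set $\alpha_-\leftarrow\alpha_0$.
4. Return the last $\theta_\alpha$.

**Remark 2.3.** At $M=0$, the call in Step 3 is a bisection step. For $U=1$ and $M\to\infty$, its pair $(H,\ell)$ tends to $(I-yy^\top,y)$, the Prox-Newton subproblem at the origin. The algorithm interpolates between these two methods, and all its subproblems are bounded below.

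## 3 Theoretical Analysis

We begin with the properties of the Lasso path that we need. None of them requires an assumption on $X$.

**Lemma 3.1.** *The functions $b_\alpha$ and $c_\alpha$ are continuous and nondecreasing, with $b_1\le0$ and $c_\alpha\ge0$. Moreover:*

**(i)** *If $b_\alpha\le0$, then $\mathcal F(\theta_\alpha)-\mathcal F^*\le1/(4\alpha)$.*

**(ii)** *If $b_{\bar\alpha}=0$, then $c_{\bar\alpha}=\mathcal F^*$, and for every $\alpha>0$,*
$$0\le\mathcal F(\theta_\alpha)-\mathcal F^*\le U_\alpha-\mathcal F^*\le\frac{(\alpha-\bar\alpha)(c_\alpha-\mathcal F^*)}{\alpha}.\tag{6}$$

**(iii)** *If some minimizer of $\mathcal F$ has zero residual, then $b_\alpha\le0$ for all $\alpha$.*

See Appendix A for the proof. Inequality (6) bounds the gap by a product of two errors, and a tilted fit controls both factors.

### 3.1 Global Convergence of the Tilted Lasso Algorithm

**Theorem 3.2.** *For every $X$ and $y$, Algorithm 1 returns an $\varepsilon$-solution after at most*
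$$1+\lceil\log_2L\rceil+K=\sqrt{2L}+\mathcal O(\log L)$$
*calls. If some minimizer has zero residual, it makes one call.*

We prove this in Appendix B. The argument uses only that $\|\cdot\|_1$ is a norm, so it also covers the square-root versions of group Lasso, SLOPE and nuclear norm regression.

### 3.2 Matching Lower Bounds

**Theorem 3.3.** *Let $T\ge1$ and $y=(0,0,1)^\top$.*

**(I)** *For every reduction making at most $T$ calls, there is a design $X\in\mathbb R^{3\times(T+4)}$, with valid answers to the calls, for which*
$$\mathcal F(\hat\theta)-\mathcal F^*\ge2^{-T^2/2-CT\log_2(2T)}.$$

**(II)** *For every fixed-design reduction making at most $T$ calls, there is such a design with $\mathcal F(\hat\theta)-\mathcal F^*\ge2^{-CT}$.*

**(III)** *In both cases the minimizer of $\mathcal F$ is unique, has one nonzero entry, and has residual norm at least $1/10$.*

The proof occupies Appendices C–E. Part (I) applies to Prox-Newton started at zero, with any line search and any prescribed sequence of regularization parameters. Hence a bound of order $\log\log(1/\varepsilon)$ for that method cannot hold uniformly over designs, even when the loss is smooth near the solution.

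Let $N(\varepsilon)$ be the least number of calls with which a reduction can guarantee an $\varepsilon$-solution on all instances. Let $N_{\rm fix}(\varepsilon)$ be the same quantity for fixed-design reductions.

**Corollary 3.4.** *As $\varepsilon\to0$,*
$$N(\varepsilon)=\sqrt{2\log_2(1/\varepsilon)}+\mathcal O(\log\log(1/\varepsilon)),\qquad N_{\rm fix}(\varepsilon)=\Theta(\log(1/\varepsilon)).$$

## 4 Extension to CMR and SPME

**Extension to CMR.** After rescaling, calibrated multivariate regression (CMR; Liu et al., 2015) minimizes
$$\mathcal F(\Theta)=\sum_{k=1}^m\|r_k(\Theta)\|+\sum_{j=1}^d\|\Theta_{j*}\|,\qquad r_k(\Theta)=Y_{*k}-X\Theta_{*k},\qquad\mathcal F(0)=1.$$
There are now $m$ unknown residual sizes, so a search along one path no longer suffices. We combine the center-of-gravity method (Levin, 1965; Newman, 1965) with dual steps of the stabilized sequential quadratic programming type (Wright, 1998).

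For $p=(p_1,\dots,p_m)$ and $u=(u_1,\dots,u_m)$ in $\mathbb R^{n\times m}$, $\sigma\in(0,\infty)^m$ and $\gamma>0$, define
$$b_k(p)=\frac{\|p_k\|^2-1}2,\qquad\phi_k(p)=b_k(p)-\frac{\|p_k-u_k\|^2}2,\qquad q(p)=\sum_k\Big(\frac{\sigma_k\|p_k\|^2}2+\frac{\phi_k(p)^2}{2\gamma}\Big).$$
Each $\phi_k$ is affine, so $q$ and its convex conjugate $q^*$ are strictly convex quadratics. A *group call* minimizes $q^*(r(\Theta))+\sum_j\|\Theta_{j*}\|$. This is a group Lasso problem in which task $k$ has design $(\sigma_kI+u_ku_k^\top/\gamma)^{-1/2}X$. From its solution we compute $p=\nabla q^*(r(\Theta))$ and $\xi=\phi(p)/\gamma\in\mathbb R^m$.

**Algorithm 2.** Given $\nu$, set
$$\eta=\min\{10^{-7}\nu^5,\,2^{-\sqrt{L/m}}\},\qquad u=0,\qquad\gamma=m\eta^{-5},\qquad\Omega=\{\sigma:\min_k\sigma_k\ge\nu/2,\ \|\sigma\|\le2\}.$$
Repeatedly make a group call with $\sigma$ equal to the centroid of $\Omega$, and update as follows.

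- **Accept** if $\|\xi\|\le\eta^2$. If $\gamma\le(\varepsilon/17)^2$, return $\Theta$. Otherwise set $u\leftarrow p$ and $\gamma\leftarrow\eta\gamma$.
- **Reject** otherwise. Let $g=b(p)$ if the preceding call was accepted and $\|\xi\|\le\nu/2$, and let $g=\xi$ in all other cases. Set $\Omega\leftarrow\{\sigma'\in\Omega:g^\top(\sigma'-\sigma)\ge0\}$ and $\gamma\leftarrow\eta^{-5}\gamma$.

**Theorem 4.1.** *Suppose some CMR minimizer $\bar\Theta$ has $\|r_k(\bar\Theta)\|\ge\nu>0$ for all $k$. Then Algorithm 2 returns an $\varepsilon$-solution after $\mathcal O\big(\sqrt{mL}+m\log(2/\nu)\big)$ group calls.*

Appendix F gives the proof. The theorem needs neither uniqueness of the minimizer nor a restricted eigenvalue condition. For comparison, the standard bound for the center-of-gravity method on the $m$ noise levels is $\mathcal O(mL)$ calls.

**Extension to SPME.** The sparse precision matrix estimator of Liu and Wang (2017) consists of $d$ separate SQRT-Lasso problems. By Theorem 3.2, all of them can be solved in $\sqrt{2L}+\mathcal O(\log L)$ parallel rounds of Lasso fits, for every data matrix.

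## 5 Discussion and Conclusions

In the worst case, one SQRT-Lasso problem is worth $(1+o(1))\sqrt{2\log_2(1/\varepsilon)}$ Lasso problems. A rank-one correction like the one in the Prox-Newton Hessian is enough to reach this count. No other quadratic loss improves the leading term.

These results count exact calls and do not bound running time. The tilted problems can be ill-conditioned when $M$ is large, and we make no claim about empirical performance. The lower bounds concern the reductions of Definition 2.1. They do not cover randomized algorithms, algorithms that read $X$ directly, or subproblems with an $\ell_1$ constraint. For CMR, we have not shown that the dependence on $m$ and $\nu$ is optimal.

## Appendix A. Proofs of Lemmas 2.2 and 3.1

**Proof of Lemma 2.2.** Optimality gives $X^\top p\in\partial\|\vartheta\|_1$. Multiplying the definition of $p$ by $H_M^{-1}$ gives $p=\alpha y-X\vartheta$. Taking the inner product with $p$, we obtain
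$$\alpha\,y^\top p=\|p\|^2+\|\vartheta\|_1.$$
If $\alpha\le0$, then $y^\top p=(\beta-\alpha)/M>0$. The left side is then nonpositive and the right side is positive, which is impossible. Hence $\alpha>0$.

Now $p=\alpha(y-X\vartheta/\alpha)$, and the $\ell_1$ norm has the same subdifferential at $\vartheta$ and at $\vartheta/\alpha$. Thus $\vartheta/\alpha$ satisfies the optimality condition for $\theta_\alpha$, with $p_\alpha=p$. The identity follows from the definition of $\alpha$. ∎

**Proof of Lemma 3.1.** By (4), $p_\alpha\in P$ and $p_\alpha^\top X\theta_\alpha=\|\theta_\alpha\|_1$. Hence, for every $p\in P$,
$$(\alpha y-p_\alpha)^\top(p-p_\alpha)=\alpha\,(X\theta_\alpha)^\top(p-p_\alpha)\le0.$$
So $p_\alpha$ is the Euclidean projection of $\alpha y$ onto $P$. This gives continuity, and $b_1\le0$ because $0\in P$. It also gives
$$b_\alpha-\alpha c_\alpha\le\tfrac12(\|p\|^2-1)-\alpha y^\top p\qquad(p\in P).\tag{7}$$
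Applying (7) at two parameters yields
$$\alpha(c_{\alpha'}-c_\alpha)\le b_{\alpha'}-b_\alpha\le\alpha'(c_{\alpha'}-c_\alpha)\qquad(\alpha,\alpha'>0),\tag{8}$$
which implies both monotonicity claims.

Next, $\|\theta_\alpha\|_1=c_\alpha-\|p_\alpha\|^2/\alpha$. Thus $c_\alpha\ge0$, and the inequality $t\le(1+t^2)/2$ gives
$$\mathcal F(\theta_\alpha)=c_\alpha+\frac{\|p_\alpha\|-\|p_\alpha\|^2}\alpha\le U_\alpha.\tag{9}$$

If $b_\alpha\le0$, then $c_\alpha\le\mathcal F^*$ by (2), and (9) proves (i).

If $b_{\bar\alpha}=0$, the same two facts give $c_{\bar\alpha}=\mathcal F^*$. By (8), $b_\alpha\ge\bar\alpha(c_\alpha-\mathcal F^*)$. Substituting this into the definition of $U_\alpha$ proves (ii).

For (iii), let $\bar\theta$ be a minimizer with $X\bar\theta=y$. Its optimality condition provides $\bar p$ with $\|\bar p\|\le1$ and $X^\top\bar p\in\partial\|\bar\theta\|_1$. Then $c_\alpha=p_\alpha^\top X\bar\theta\le\|\bar\theta\|_1=y^\top\bar p$. Taking $p=\bar p$ in (7) gives $b_\alpha\le0$. ∎

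## Appendix B. Proof of Theorem 3.2

Parts (i) and (iii) of Lemma 3.1 cover termination in Step 1. Otherwise, let $\bar\alpha\in[1,1/\varepsilon)$ be the largest zero of $b$. Then $b_\alpha>0$ exactly when $\alpha>\bar\alpha$. Step 2 keeps $\bar\alpha\in[\alpha_-,\alpha_+]$ and halves $\log_2(\alpha_+/\alpha_-)$ with each call, so it makes at most $\lceil\log_2L\rceil$ calls.

We show that Step 3 maintains
$$\bar\alpha\in[\alpha_-,\alpha_+],\qquad0\le U-\mathcal F^*\le G.$$
Both statements hold initially. By Lemma 2.2,
$$(\alpha-\bar\alpha)+M(c_\alpha-\mathcal F^*)=E,\qquad\text{where }E=\alpha_0-\bar\alpha+M(U-\mathcal F^*).$$
We have $|E|\le w/2+w/(2K)\le w$. By monotonicity of $c$, the two terms on the left have the same sign in the weak sense. Hence $\alpha$ lies between $\bar\alpha$ and $\bar\alpha+E\ge\alpha_0$, so $\alpha\ge\alpha_-$. The product of the two terms is at most $E^2/4$, and (6) gives
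$$0\le U_\alpha-\mathcal F^*\le\frac{w^2}{4M\alpha_-}\le\frac{KwG}{\alpha_-}.$$
This justifies the update of $G$.

If $b_\alpha>0$, then $E>0$, so $\bar\alpha<\alpha_0+MG=\alpha_0+w/(2K)$, where $G$ is the value before the update. If $b_\alpha\le0$, then $E\le0$, so $\bar\alpha\ge\alpha_0$. This justifies the update of the interval.

Each iteration multiplies $w$ by at most $(1+1/K)/2$ and does not decrease $\alpha_-$. At iteration $t=0,\dots,K-1$, we therefore have $w/\alpha_-\le\mathrm e\,2^{-t}$. The final $G$ is at most $(\mathrm eK)^K2^{-K(K-1)/2}\le\varepsilon$, and the output satisfies $\mathcal F(\theta_\alpha)\le U$.

Finally, the condition defining $K$ reads $K\,(K-1-2\log_2(\mathrm eK))\ge2L$. Its least solution is $\sqrt{2L}+\mathcal O(\log L)$. ∎

## Appendix C. Intermediate Results for Theorem 3.3

We build the design one column per call. The columns come from a three-parameter family.

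**Labels.** Let
$$e_\varphi=(\cos\varphi,\sin\varphi,0)^\top,\qquad f_\varphi=(-\sin\varphi,\cos\varphi,0)^\top,\qquad R(c)=\sqrt{1-c^2}.$$
A *label* is a triple $\omega=(s,\varphi,c)$ with $|s-0.15|\le0.0005$, $|\varphi|\le0.002$ and $|c-0.6|\le2\cdot10^{-6}$. Define
$$h_\omega=c-sR(c),\qquad x_\omega=\frac{y-se_\varphi}{h_\omega},\qquad u_\omega=R(c)e_\varphi+cy.$$
Then $\|u_\omega\|=1$, $x_\omega^\top u_\omega=1$ and $y^\top u_\omega=c$. As Appendix D verifies, $u_\omega$ is the dual solution of SQRT-Lasso with the single column $x_\omega$, and $c$ is the optimal value. The parameter $s$ controls the residual size. On the range of labels,
$$0.79\le R\le0.81,\qquad|R'|\le1,\qquad0.47\le h_\omega\le0.49,\qquad\|x_\omega-x_{\omega'}\|\le0.01.\tag{10}$$

**Coordinates.** A *point* is a vector $p\in\mathbb R^3$ with $\|p\|\le4$. Its coordinates relative to $\omega$ are
$$a=e_\varphi^\top p-R(c),\qquad z=f_\varphi^\top p,\qquad S=h_\omega(1-x_\omega^\top p)=c-y^\top p+sa.$$
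Thus $S$ measures the slack in the constraint $x_\omega^\top p\le1$, and
$$p-u_\omega=a\,e_\varphi+z\,f_\varphi+(sa-S)\,y.\tag{11}$$

Let $\omega'=(s',\varphi+\psi,c+\kappa)$, and write $\delta(\omega,\omega')=\psi^2+|\kappa|$. Rotating the frame shows that the coordinates relative to $\omega'$ satisfy
$$\begin{aligned}a'&=a+z\sin\psi+E,\qquad|z'|\le|z|+4|\psi|,\\ S'&=S+\kappa+(s'-s)a+s'z\sin\psi+s'E.\end{aligned}\tag{12}$$
Here $E=R(c)-R(c+\kappa)-(1-\cos\psi)\,e_\varphi^\top p$, so $|E|\le2\psi^2+|\kappa|$.

For $0<w\le1$, we measure the distance from $p$ to $u_\omega$ by
$$D_{\omega,w}(p)=\max\{|S|,\ w|a|,\ z^2\}.$$
Using $|z\psi|\le(z^2+\psi^2)/2$ and $s'\le1/5$ in (12), we obtain
$$D_{\omega',w}(p)\le3D_{\omega,w}(p)+32\,\delta(\omega,\omega')\qquad\text{whenever }|s'-s|\le w.\tag{13}$$

**States.** A *state* consists of:

- a list of *committed* columns, starting with the three columns of $I_3/2$;
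- a finite set of *recorded* points;
- a label $\omega_0=(s_0,\varphi_0,c_0)$, and numbers $0<w\le10^{-3}$ and $0<G\le w^2$.

Its *box* is
$$\mathcal B=\{(s,\varphi,c):|s-s_0|\le w/2,\ |\varphi-\varphi_0|\le2\sqrt G,\ |c-c_0|\le2G\}.$$
We require that $\mathcal B$ consist of labels and that two invariants hold.

**(S1)** $|x^\top p|<1$ for every committed column $x$ and every point $p$ with $D_{\omega_0,w}(p)\le100G$.

**(S2)** $|x_\omega^\top p|<1$ for every recorded point $p$ and every $\omega\in\mathcal B$.

Informally, $w$ is the remaining uncertainty about the residual size, and $G$ is the remaining uncertainty about the optimal value.

**Trials.** A *test label* is a label $\omega\in\mathcal B$ with $\delta(\omega,\omega_0)\le G$. Given a call, the *trial* at $\omega$ solves (3) for the committed columns together with $x_\omega$.

If this problem is bounded below, it has a minimizer, since it is a convex quadratic program. Its dual point $p$ satisfies $\|p\|_\infty\le2$, and hence $\|p\|\le4$. Choose $\tilde p\in\{p,-p\}$ with $x_\omega^\top\tilde p\ge0$. The *miss* of the trial is $D_{\omega,w}(\tilde p)$. If the problem is unbounded, the miss is $+\infty$.

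The first lemma says that no call is accurate for all test labels.

**Lemma C.1.** *Fix a state and a call.*

**(a)** *One of the four test labels*
$$\omega_0,\qquad(s_0/\cos\sqrt G,\ \varphi_0\pm\sqrt G,\ c_0),\qquad(s_0,\varphi_0,c_0+G)$$
*has miss at least $10^{-6}wG$.*

**(b)** *If $H$ is a multiple of $I$, one of the three test labels*
$$\omega_0,\qquad(s_0+w/4,\varphi_0,c_0),\qquad(s_0,\varphi_0+\sqrt G,c_0)$$
*has miss at least $10^{-6}G$.*

The second lemma converts a miss into uncertainty that survives the call.

**Lemma C.2.** *Suppose the test label $\omega=(s,\varphi,c)$ has miss at least $\mu\in(0,G]$. Let $\tau\in(0,1]$ and $w'\ge w/8$ satisfy*
$$|s-s_0|+\tau w+w'\le w/2.\tag{14}$$
*Commit $x_\omega$, and record the dual point of the trial if there is one. Then there is a new center that gives a state with parameters $w'$ and $G'=10^{-10}\tau\mu$, and with box $\mathcal B'\subset\mathcal B$.*

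Both lemmas are proved in Appendix E.

## Appendix D. Proofs of Theorem 3.3 and Corollary 3.4

By adding redundant calls, we may assume that the reduction makes exactly $T$ of them.

**Step 1: the initial state.** Commit the columns of $I_3/2$ and record no points. Take $\omega_0=(0.15,0,0.6)$, a number $w_0\le10^{-3}$, and $G_0=w_0^2$. If $D_{\omega_0,w_0}(p)\le100G_0$, then $|a|\le0.1$, $|z|\le0.01$ and $|S|\le10^{-4}$. By (11), $\|p\|\le1.2$, so (S1) holds.

**Step 2: answering the calls.** For each call, choose a test label from Lemma C.1. Return the outcome of its trial, padding a minimizer with zeros, and update the state by Lemma C.2.

For (I), use part (a) with
$$\tau=\frac1{8T},\qquad w_0=10^{-3}\tau,\qquad w'=\Big(\frac12-2\tau\Big)w.$$
Then $w'\ge w/4$. Condition (14) holds because $|s-s_0|\le G\le w^2\le\tau w$. Since $(1-4\tau)^T\ge1/2$, we have $w_t\ge w_02^{-t-1}$ for $t\le T$. Also $G_{t+1}=10^{-16}\tau w_tG_t$. Therefore
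$$G_T\ge w_0^2\,(10^{-16}\tau w_0)^T\,2^{-T(T+1)/2}\ge2^{-T^2/2-CT\log_2(2T)}.$$

For (II), use part (b) with $\tau=1/8$, $w_0=10^{-3}$ and $w'=w/8$. Condition (14) holds because $|s-s_0|\le w/4$. Now $G_{t+1}=10^{-16}G_t/8$, so $G_T\ge2^{-CT}$.

**Step 3: the last column.** Let $\omega_T=(s,\varphi,c_T)$ be the final center. Set $c=c_T-G_T$ and $\omega_*=(s,\varphi,c)$. Let $X^\pm$ consist of the $T+3$ committed columns followed by $\pm x_{\omega_*}$.

All answers are valid for both designs. Indeed, the boxes are nested, so by (S2) every column added after a call satisfies $|x^\top p|<1$ at that call's dual point. The padded minimizer therefore still satisfies (4). An unbounded problem remains unbounded when columns are added. The last column is never revealed, so the reduction outputs the same $\hat\theta$ on $X^+$ and $X^-$.

**Step 4: the optimum.** By (13) and (S1), $|x^\top u_{\omega_*}|<1$ for every committed column $x$. Also $x_{\omega_*}^\top u_{\omega_*}=1$. Direct substitution gives
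$$y=\sigma u_{\omega_*}+t\,x_{\omega_*},\qquad\sigma=\frac s{R(c)+sc}\ge\frac1{10},\qquad t=\frac{h_{\omega_*}R(c)}{R(c)+sc}>0.$$
Taking the inner product with $u_{\omega_*}$ gives $\sigma+t=c$. Thus the coefficient $\pm t$ on the last column attains the bound (2), and $\mathcal F^*=c$ for both designs.

Equality in (2) forces every minimizer to vanish on the committed columns and to have a residual proportional to $u_{\omega_*}$. Since $u_{\omega_*}$ and $x_{\omega_*}$ are linearly independent, the minimizer is unique. This proves (III).

**Step 5: the gap.** Let $\hat\theta^{\,0}$ be $\hat\theta$ with its last entry set to zero. By (S1), the unit vector $u_{\omega_T}$ is dual feasible for the committed columns. Hence (2) gives $\mathcal F(\hat\theta^{\,0})\ge c_T$. Write $\mathcal F^\pm$ for the objectives of the two designs. Convexity gives
$$\mathcal F^+(\hat\theta)+\mathcal F^-(\hat\theta)\ge2\mathcal F(\hat\theta^{\,0})\ge2c_T.$$
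On one of the two designs, the gap is therefore at least $c_T-c=G_T$. This proves (I) and (II). ∎

**Proof of Corollary 3.4.** By Theorem 3.3, a reduction that guarantees accuracy $\varepsilon$ in $T$ calls must satisfy $T^2/2+CT\log_2(2T)\ge L$. Hence $T\ge\sqrt{2L}-\mathcal O(\log L)$. A fixed-design reduction must satisfy $T\ge L/C$.

Theorem 3.2 gives the upper bound on $N$. For $N_{\rm fix}$, replace Step 3 of Algorithm 1 by $\lceil L\rceil$ ordinary bisection steps, and output $\theta_{\alpha_-}$. Since $0\le c_{\alpha_-}\le\mathcal F^*\le1$, inequality (6) bounds the gap by $(\alpha_+-\alpha_-)/\alpha_-\le\varepsilon$. ∎

## Appendix E. Proofs of the Intermediate Lemmas in Appendix C

### E.1 Proof of Lemma C.1

Suppose that all the listed labels $\omega_i=(s_i,\varphi_i,c_i)$ have a smaller miss than claimed. Then all trials are bounded. Write $x_i$ and $u_i$ for the vectors of $\omega_i$. Write $\tilde p_i=\varsigma_ip_i$, with $\varsigma_i=\pm1$, for the oriented dual points, and $a_i,z_i,S_i$ for their coordinates relative to $\omega_i$.

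By (13), $D_{\omega_0,w}(\tilde p_i)\le100G$. By (S1) and (4), the trial solution vanishes on the committed columns. Hence
$$p_i=\ell-\varsigma_it_iHx_i\qquad\text{for some }t_i\ge0.$$

**The signs agree.** We have $x_i^\top\tilde p_i=1-S_i/h_{\omega_i}\ge0.9$. By (10), $x_j^\top\tilde p_i>0$ for all $i,j$.

Suppose $\varsigma_i=1$ and $\varsigma_j=-1$, and set $v=t_ix_i+t_jx_j$. Then $\tilde p_i+\tilde p_j=-Hv$, so $v^\top(\tilde p_i+\tilde p_j)\le0$. This forces $t_i=t_j=0$. But then $\tilde p_i=-\tilde p_j$, although both have positive inner product with $x_i$.

So all signs agree. After replacing $\ell$ by $-\ell$ if necessary, we have
$$\tilde p_i=\ell-t_iHx_i\qquad\text{for all }i.\tag{15}$$
Below we use the orthonormal frame $(e,f,y)=(e_{\varphi_0},f_{\varphi_0},y)$.

**Part (a).** The four vectors $y-s_ie_{\varphi_i}$ lie in the span of $y-s_0e$ and $f$. By (15), the four points $\tilde p_i$ are coplanar.

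Divide the three coordinates by $G$, $\sqrt G$ and $G$, respectively. The three nonzero differences $u_i-u_{\omega_0}$ become
$$(-A_1,A_2,0),\qquad(-A_1,-A_2,0),\qquad(A_3,0,1),$$
where
$$A_1=R(c_0)\frac{1-\cos\sqrt G}G\in[0.39,0.41],\qquad A_2=R(c_0)\frac{\sin\sqrt G}{\sqrt G}\in[0.78,0.81],\qquad|A_3|\le1.$$
Their determinant has absolute value $2A_1A_2\ge0.6$.

The assumed bound on the misses gives $|a_i|,|S_i|\le10^{-6}G$ and $|z_i|\le10^{-3}\sqrt G$. Since $|\varphi_i-\varphi_0|\le\sqrt G$, identity (11) shows that each rescaled coordinate of $\tilde p_i-u_i$ is at most $0.002$ in absolute value.

Replacing the $u_i$ by the $\tilde p_i$ therefore changes each entry of the determinant by at most $0.004$. It changes the determinant by at most $6(1.004^3-1)<0.1$. So the $\tilde p_i$ are not coplanar, which is a contradiction.

**Part (b).** Number the labels $1,2,3$ in the order listed. Set $\beta=10^{-6}G/w\le10^{-6}w$, so that $|a_i|,|S_i|\le\beta$. Since $H$ is a multiple of $I$, equation (15) reads
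$$\tilde p_i=\ell-k_i(y-s_ie_{\varphi_i})$$
for some scalars $k_i$. We compare this with (11), one component at a time.

The $y$ components give $y^\top\ell-k_i=c_0+s_ia_i-S_i$. Hence $|k_i-k_j|\le3\beta$.

The $e$ components for $i=1,2$ give $k_2w/4+(k_2-k_1)s_0=a_2-a_1$. Hence $|k_2|\le12\beta/w$, and so $|k_3|\le15\cdot10^{-6}$.

The $f$ components for $i=1,3$ give
$$\big(R(c_0)+a_3-k_3s_0\big)\sin\sqrt G=z_1-z_3\cos\sqrt G.$$
The left side is at least $0.7\sqrt G$, and the right side is at most $0.002\sqrt G$. This is a contradiction. ∎

### E.2 Proof of Lemma C.2

If the trial is bounded, let $a,z,S$ be the coordinates of $\tilde p$ relative to $\omega$. Dual feasibility gives $S\ge0$. Choose signs $\varsigma_a,\varsigma_z$ with $\varsigma_aa\ge0$ and $\varsigma_zz\ge0$. If the trial is unbounded, choose these signs arbitrarily. The new center is
$$\omega_1=\Big(s+\varsigma_a\big(\tau w+w'/2\big),\ \ \varphi+3\varsigma_z\sqrt{G'},\ \ c-2000G'\Big).$$

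Every $\omega'=(s',\varphi+\psi,c+\kappa)\in\mathcal B'$ satisfies
$$\tau w\le\varsigma_a(s'-s)\le\tau w+w',\qquad\sqrt{G'}\le\varsigma_z\psi\le5\sqrt{G'},\qquad|\kappa|\le2002G'.\tag{16}$$
We have $G'\le10^{-10}G$ and $\delta(\omega,\omega_0)\le G$. Together with (14), these imply
$$\mathcal B'\subset\mathcal B,\qquad\delta(\omega_1,\omega_0)\le2G,\qquad G'\le w'^2.$$

**Invariant (S2).** The old recorded points are covered by $\mathcal B'\subset\mathcal B$. For the new point and any $\omega'\in\mathcal B'$, equations (12) and (16) give
$$S'\ge S+\tau w|a|+\tfrac1{10}|z|\sqrt{G'}-2500G'.$$
The first three terms are nonnegative, and one of $S$, $w|a|$ and $z^2$ is at least $\mu=10^{10}G'/\tau$. Their sum is therefore at least $10^4G'$. Hence $S'>0$, that is, $x_{\omega'}^\top\tilde p<1$. By (10), we also have $x_{\omega'}^\top\tilde p\ge x_\omega^\top\tilde p-0.04>-1$.

**Invariant (S1).** Let $p$ be any point with $D_{\omega_1,w'}(p)\le100G'$. Since $w\le8w'$, we have $D_{\omega_1,w}(p)\le800G'$. By (13),
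$$D_{\omega_0,w}(p)\le2400G'+64G\le100G.$$
The old invariant thus covers the old columns.

For the new column, apply (12) from $\omega_1$ to $\omega$. Here $\kappa=2000G'$ and $|\psi|=3\sqrt{G'}$. Bounding the four other terms of $S'$ in order gives
$$\big|h_\omega(1-x_\omega^\top p)-2000G'\big|\le(100+800+6+404)\,G'.$$
Since $G'\le10^{-16}$ and $h_\omega\ge0.47$, we conclude that $0<x_\omega^\top p<1$. ∎

## Appendix F. Proof of Theorem 4.1

Write $\bar\sigma_k=\|r_k(\bar\Theta)\|$ and $\bar p_k=r_k(\bar\Theta)/\bar\sigma_k$. Then $\sum_k\bar\sigma_k\le1$, so $\nu\le1/m$. For a given call, set
$$\zeta=\bar\sigma-\sigma,\qquad\Delta=p-u,\qquad E=\|u-\bar p\|^2,\qquad b=b(p),\qquad\Lambda=100/\nu.$$
We have $\|\zeta\|\le3$. The identity $r=\nabla q(p)$ and the definition of $\xi$ give
$$r_k=\sigma_kp_k+\xi_ku_k,\qquad\|b-\gamma\xi\|\le\|\Delta\|^2/2.\tag{17}$$

**Step 1: three inequalities.** Say that $(p,r)$ is a *pair* if $r=r(\Theta)$ and $X^\top p$ is a subgradient of the regularizer at $\Theta$. Every call produces a pair, and so does the optimum. By monotonicity of the subdifferential, any two pairs satisfy $\langle p-p',r-r'\rangle\le0$.

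Suppose the second pair has the form $r'_k=\sigma_kp'_k+\xi'_ku'_k$. Split
$$\xi_ku_k-\xi'_ku'_k=(\xi_k-\xi'_k)u_k+\xi'_k(u_k-u'_k),$$
and use $u_k^\top(p_k-p'_k)=\gamma\xi_k-\phi_k(p')$. Since $\sigma_k\ge\nu/2$, Young's inequality gives
$$\frac\nu4\|p-p'\|^2+\langle\xi-\xi',\ \gamma\xi-\phi(p')\rangle\le\frac{\|\xi'\|^2\,\|u-u'\|^2}\nu.\tag{18}$$

The optimum has this form with $\xi'=\zeta$ and $u'=p'=\bar p$. Since $\|\phi(\bar p)\|\le E/2$, we get
$$\frac\nu4\|p-\bar p\|^2+\gamma\langle\xi-\zeta,\xi\rangle\le\frac{11(1+\|\xi\|)E}\nu.\tag{19}$$

Now suppose $\|\xi\|\le\nu/2$. Then $r_k=s_kp_k-\xi_k\Delta_k$ with $s_k=\sigma_k+\xi_k\ge0$. We have the identities
$$p_k^\top(p_k-\bar p_k)=b_k+\tfrac12\|p_k-\bar p_k\|^2,\qquad\bar p_k^\top(p_k-\bar p_k)=b_k-\tfrac12\|p_k-\bar p_k\|^2.$$
Substituting them into the monotonicity inequality with the optimum, and using $s_k+\bar\sigma_k\ge\nu$ and Young's inequality, gives
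$$\frac\nu4\|p-\bar p\|^2+\langle\xi-\zeta,b\rangle\le\frac{\|\xi\|^2\|\Delta\|^2}\nu.\tag{20}$$

**Step 2: invariants.** We say that a call is *fresh* if it is the first call or follows a rejection. We prove the following statements by induction.

**(A)** At a fresh call, $E\le\eta^5\gamma$.

**(B)** At an accepted call, $\|\Delta\|^2\le\Lambda\eta^2\gamma$, $\ \|b\|\le\Lambda\eta^2\gamma$ and $\|p-\bar p\|^2\le\Lambda^2\eta^2\gamma$.

**(C)** At a rejected call, $g\ne0$ and $\langle g,\zeta\rangle\ge\frac25\eta^2\|g\|$.

In (B), the first bound implies the second by (17). These two imply the third, because (20) gives $\frac\nu4\|p-\bar p\|^2\le5\Lambda\eta^2\gamma$. So only the first bound needs checking. Statement (A) holds at the first call, where $E=m$.

*Fresh calls.* If $\|\xi\|>\eta^2$, then (A) bounds the right side of (19) by $(22\eta/\nu)\gamma\|\xi\|^2\le\gamma\|\xi\|^2/2$. Hence $\langle\xi,\zeta\rangle\ge\|\xi\|^2/2$, which gives (C).

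If $\|\xi\|\le\eta^2$, then (19) gives $\|p-\bar p\|^2\le16\eta^2\gamma/\nu$. Thus $\|\Delta\|^2\le2\|p-\bar p\|^2+2E\le\Lambda\eta^2\gamma$, which gives (B).

*Other calls.* The preceding call was accepted, with the same $\sigma$ and with parameter $\gamma/\eta$. Denote its quantities by primes, so that $p'=u$ and $\phi(p')=b'$. By (B),
$$\|\xi'\|\le\eta^2,\qquad\|b'\|\le\Lambda\eta\gamma,\qquad\|u-u'\|^2\le\Lambda\eta\gamma,\qquad E\le\Lambda^2\eta\gamma.$$
Let $\rho=\max\{\|\xi\|,\eta^2\}$. Then (18) gives
$$\frac\nu4\|\Delta\|^2\le\frac{\gamma\eta^4}4+2\rho\Lambda\eta\gamma+\frac{\Lambda\eta^5\gamma}\nu\le3\Lambda\eta\rho\gamma.$$
Hence $\|\Delta\|^2\le\rho\gamma/2$. There are three cases.

- If $\|\xi\|\le\eta^2$, this bound gives (B).
- If $\eta^2<\|\xi\|\le\nu/2$, then $\|b-\gamma\xi\|\le\gamma\|\xi\|/4$ by (17). Inequality (20) gives
$$\langle b,\zeta\rangle\ge\frac34\gamma\|\xi\|^2-\frac{\gamma\|\xi\|^3}{2\nu}\ge\frac12\gamma\|\xi\|^2\ge\frac25\|b\|\,\|\xi\|.$$
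This is (C) with $g=b$.
- If $\|\xi\|>\nu/2$, then $1+\|\xi\|\le6\|\xi\|^2/\nu^2$. The right side of (19) is at most $66\Lambda^2\eta\nu^{-3}\gamma\|\xi\|^2\le\gamma\|\xi\|^2/2$. This gives (C) with $g=\xi$.

At both kinds of call we have $E\le\gamma$. A rejection keeps $u$ and multiplies $\gamma$ by $\eta^{-5}$, so (A) holds at the next call. This completes the induction.

**Step 3: accuracy.** Consider an accepted call with $\gamma\le1$. By (B), $\|b\|\le\gamma$ and $\|\Delta\|\le\sqrt\gamma$. In particular, $\|p_k\|\le2$ and $\big|\|p_k\|-1\big|\le2|b_k|$. We also have $\|s\|\le3$. The subgradient inequality for the regularizer and the identity $r_k=s_kp_k-\xi_k\Delta_k$ give
$$\begin{aligned}\mathcal F(\Theta)-\mathcal F(\bar\Theta)&\le\sum_k\Big(\|r_k\|-p_k^\top r_k+\bar\sigma_k(\|p_k\|-1)\Big)\\&\le\sum_k\Big(4s_k|b_k|+3|\xi_k|\,\|\Delta_k\|+2\bar\sigma_k|b_k|\Big)\le17\sqrt\gamma.\end{aligned}$$
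The returned point is therefore an $\varepsilon$-solution.

**Step 4: the number of calls.** The ball of radius $2\eta^2/5$ around $\bar\sigma$ lies in the initial $\Omega$. By (C), it survives every cut.

Grünbaum's theorem (1960) states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. The initial $\Omega$ lies in a ball of radius $2$, so the total number of rejections is $J=\mathcal O(m\log(1/\eta))$.

After $i$ acceptances and $j$ rejections, $\gamma=m\eta^{\,i-5j-5}$. Hence the algorithm stops after at most
$$5J+7+\frac{\log(289m/\varepsilon^2)}{\log(1/\eta)}$$
acceptances. Finally, $m\le1/\nu$, and $\log(1/\eta)$ is of order $\log(2/\nu)+\sqrt{L/m}$. The total number of calls is therefore $\mathcal O\big(\sqrt{mL}+m\log(2/\nu)\big)$. ∎
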